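\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}

\title{Policy iteration with unbounded random stopping times:
a short convergence proof without compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal importance sampling of a diffusion up to an exit time leads to control
problems with an unbounded control set. For the formulation based on the moment
generating function, Hartmann, J\"oster, Sch\"utte, Sikorski and Weber state that
policy iteration converges, together with its gradients and policies, and they sketch
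a compactness proof. We give a short and complete proof in their setting: a bounded
smooth domain, a uniformly elliptic diffusion, smooth data and exact policy
evaluation. The initial policy can be any bounded one. An explicit concave function of
the current error is a barrier for the next error. Hence the scaled uniform error
obeys $m_{k+1}\le m_k-1+e^{-m_k}$, whatever the domain and the coefficients. One
integration by parts and the $L^p$ estimate for a single linear operator then give
convergence of the gradients. The same two steps prove the companion theorem for
second moment minimization, provided that the initial policy is bounded and has a
finite, strictly positive cost on the closed domain. The controls need not be small.
\end{abstract}

\tableofcontents

\section{Introduction}

Committor functions and exit time statistics describe rare transitions of a diffusion,
for instance between the conformations of a molecule. After a nonlinear transformation
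they become value functions of stochastic control problems \cite{fleming1978}. The
optimal feedback of such a problem also generates a zero-variance importance sampling
measure. Hartmann, J\"oster, Sch\"utte, Sikorski and Weber \cite{HJSSW} compute value
and feedback together by Howard's policy iteration, which solves one linear boundary
value problem per step. Their main convergence result \cite[Thm.~4.3]{HJSSW} concerns
the logarithm of a moment generating function. It says that the costs, their gradients
and the policies converge uniformly. A companion result for the second moment
\cite[Thm.~4.5]{HJSSW} is stated without proof.

Convergence proofs for policy iteration fall broadly into two groups. The classical
ones combine monotonicity of the costs with estimates that are uniform along the
iteration, and then identify a weak limit \cite{flemingrishel,puterman,chang}. The
sketch in \cite{HJSSW} is of this kind and takes the convergence of the gradients from
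\cite[Thm.~VI.6.1]{flemingrishel}. Proofs of the second group estimate the error
directly, often through the link with Newton's method \cite{putermanbrumelle}. They
give exponential \cite{KSS}, superlinear \cite{IRZ}, super-exponential \cite{MWZ} or
locally quadratic \cite{maedajacka} rates. The closest in method to the present paper
is the work of Gomes, Guo, Kim, Tran and Zhang \cite{GGKTZ}. For a parabolic Cauchy
problem whose Hamiltonian is cut off at large gradients, they obtain global geometric
convergence in $L^\infty$ from the maximum principle, and local quadratic convergence
from Schauder estimates.

The global results just mentioned work with a bounded controlled drift, as provided by
a compact control set or a cutoff. In \cite{HJSSW} the controls are unconstrained, and
the drift in each step contains the gradient of the previous cost. The constants in
the elliptic estimates therefore depend on the very gradients that have to be bounded.
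The sketch in \cite{HJSSW} does not address this point, and a cutoff would change the
iterates.

\paragraph{Contribution of this work}
We prove \cite[Thm.~4.3]{HJSSW} under its own hypotheses (Assumptions~\ref{ass}
below), for every bounded initial policy. Remark~\ref{rem:initial} explains why
boundedness costs no generality. The proof has two steps.
\begin{enumerate}
\item A concave function of the $k$-th error dominates the next error
(Lemma~\ref{lem:barrier}). This uses only the maximum principle, which is insensitive
to the size of the drift.
\item Once the errors are uniformly small, their squared gradients can be absorbed in
the $L^p$ estimate for one fixed operator (Lemma~\ref{lem:gradient}).
\end{enumerate}
No preliminary gradient bound, subsequence, weak limit or identification of a limit is
needed. The only results on partial differential equations that we import are the
linear ones (L1)--(L3) below, which are needed anyway to define the iterates and the
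value function. The proof also yields a quadratic rate. With a different barrier it
gives \cite[Thm.~4.5]{HJSSW}, without the smallness and monotonicity hypotheses made
there, as long as the initial policy is bounded and has a finite, strictly positive
cost on the closed domain.

Several ingredients are classical. The logarithmic transformation is due to Hopf, Cole
and, in control theory, Fleming \cite{fleming1978}. Exponential functions of the
unknown are a standard tool against quadratic gradient terms \cite{LU}. The
interpolation inequality in the second step is a case of the Gagliardo--Nirenberg
inequality \cite{nirenberg}. Passing from $L^\infty$ to $W^{2,p}$ bounds by
interpolation is familiar for semilinear equations; cf.~\cite{amanncrandall}. What we
have not found in earlier work are the two barriers and the error recursions they imply.

\paragraph{Outline of the paper}
Section~\ref{sec:soc} introduces the control problems and computes their value
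functions. Section~\ref{sec:pi} contains the convergence proofs. The main theorem is
proved in Section~\ref{sec:pi1} and uses nothing from Sections~\ref{sec:soc2}
and~\ref{sec:pi2}, which treat the second moment. Section~\ref{sec:discussion} comments
on the rate and on committor functions, and Section~\ref{sec:fin} concludes.

\section{Stochastic optimal control}\label{sec:soc}

Let $B$ be a Brownian motion in $\R^n$, and consider the controlled diffusion
\begin{equation}\label{sde}
dX_s=\big(b(X_s)+\sigma(X_s)u_s\big)\,ds+\sigma(X_s)\,dB_s,\qquad X_0=x\in D\subset\R^d,
\end{equation}
up to its first exit time $\tau$ from $D$. A progressively measurable $\R^n$-valued
control $u$ is admissible if \eqref{sde} has a solution up to $\tau$ and $\tau<\infty$
almost surely. The optimal controls below are feedbacks, so the value functions stay
the same if only Markov controls are admitted. We use the hypotheses of
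\cite[Assumptions~4.1]{HJSSW}.

\begin{assumption}\label{ass}
The set $D$ is bounded and open with $C^3$ boundary. The coefficients $b,\sigma$ are of
class $C^1$, and $\sigma\sigma^\top\ge\alpha I$ on $\overline D$ for some $\alpha>0$.
The costs $f\in C^1$ and $g\in C^3$ are bounded and nonnegative.
\end{assumption}

In particular, $b$ and $\sigma$ are bounded on $\overline D$. A \emph{policy} is a
bounded measurable map $c\colon D\to\R^n$, and its generator is
\[
\cL^c=\cL+c\cdot\sigma^\top\nabla,\qquad
\cL=\tfrac12\sigma\sigma^\top\colon\nabla^2+b\cdot\nabla .
\]
A policy that is locally Lipschitz in $D$ defines an admissible feedback
$u_s=c(X_s)$, since the drift is bounded and the noise is nondegenerate.

Fix $p=d+1$ and write $\|\cdot\|_{2,p}$ for the norm of $W^{2,p}=W^{2,p}(D)$. This
space embeds continuously in $C^1(\overline D)$ \cite[Thm.~7.26]{GT}. It is therefore
closed under products and under composition with smooth functions $\varphi$, and
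\begin{equation}\label{chain}
\cL^c\varphi(w)=\varphi'(w)\,\cL^cw+\tfrac12\varphi''(w)\,|\sigma^\top\nabla w|^2 .
\end{equation}
Differential equations and inequalities are meant almost everywhere in $D$.

\paragraph{Linear theory}
For a policy $c$ and a bounded measurable $F\ge0$ we use the following facts, which can
be applied on each of the finitely many components of $D$.
\begin{itemize}
\item[(L1)] \emph{Solvability} \cite[Thms.~9.15, 9.19]{GT}. For $h\in L^p$ and
$G\in W^{2,p}$ there is exactly one $w\in W^{2,p}$ with $\cL^cw-Fw=h$ in $D$ and $w=G$
on $\partial D$. If $c=0$, $h=0$ and $F\in C^1$, then $w\in C^2(D)$.
\item[(L2)] \emph{Maximum principle} \cite[Thms.~9.1, 9.6]{GT}. Let
$w\in W^{2,p}_{\rm loc}(D)\cap C(\overline D)$. If $\cL^cw\ge0$ in $D$ and $w\le0$ on
$\partial D$, then $w\le0$. If $\cL^cw=Fw$ in $D$ and $w>0$ on $\partial D$, then $w>0$
on $\overline D$.
\item[(L3)] \emph{$L^p$ estimate} \cite[Lemma~9.17]{GT}. There is a constant $C$, which
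depends on the operator $\cL^c$ and on $D$, such that
$\|w\|_{2,p}\le C\|\cL^cw\|_p$ for all $w\in W^{2,p}$ that vanish on $\partial D$.
\end{itemize}
By (L2), a classical solution in $C^2(D)\cap C(\overline D)$ of $\cL^cw=h$ with $w=G$
on $\partial D$ coincides with the solution given by (L1).

\subsection{Moment generating function}\label{sec:soc1}

\begin{definition}[First control problem]
For $\lambda>0$ let $\ell(x,c)=f(x)+\frac1{2\lambda}|c|^2$ and
\[
v_1(x)=\inf_u J_1(x,u),\qquad
J_1(x,u)=\E^x\Big[\int_0^\tau\ell(X_s,u_s)\,ds+g(X_\tau)\Big].
\]
\end{definition}

\begin{lemma}[Value function]\label{lem:v1}
We have $v_1\in W^{2,p}$ with $v_1=g$ on $\partial D$. The policy
$c^*=-\lambda\sigma^\top\nabla v_1$ is optimal, and every policy $c$ satisfies
\begin{equation}\label{square}
\cL^cv_1+\ell(\cdot,c)=\frac1{2\lambda}|c-c^*|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By (L1) and (L2), the problem $\cL\Psi=\lambda f\Psi$ with $\Psi=e^{-\lambda g}$ on
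$\partial D$ has a solution $\Psi\in W^{2,p}\cap C^2(D)$ that is positive on
$\overline D$. Put $v=-\lambda^{-1}\log\Psi$ and $c^*=-\lambda\sigma^\top\nabla v$. Then
\eqref{chain} gives $\cL v+f=\frac1{2\lambda}|c^*|^2$, which is \eqref{square} for $v$.
Apply It\^o's formula to $v(X_s)$ up to bounded stopping times that increase to $\tau$
and keep $X$ in compact subsets of $D$. Dominated and monotone convergence yield
\[
J_1(x,u)=v(x)+\frac1{2\lambda}\E^x\int_0^\tau|u_s-c^*(X_s)|^2\,ds .
\]
Since $c^*$ is bounded and locally Lipschitz, it is admissible. Hence $v=v_1$.
\end{proof}

\subsection{Second moment minimization}\label{sec:soc2}

Here we suppose that $g>0$ on $\partial D$. The sign of the control is chosen as in the
algorithm of \cite[Sec.~4.2]{HJSSW}. Replacing $u$ by $-u$ gives
\cite[Def.~3.6]{HJSSW}.

\begin{definition}[Second control problem]
Let
\[
v_2(x)=\inf_u J_2(x,u),\qquad
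J_2(x,u)=\E^x\Big[g^2(X_\tau)\exp\Big(\int_0^\tau|u_s|^2\,ds\Big)\Big].
\]
\end{definition}

\begin{lemma}[Value function]\label{lem:v2}
The function $v_2\in W^{2,p}$ is positive on $\overline D$ and equals $g^2$ on
$\partial D$. The policy $c^*=-\frac12\sigma^\top\nabla\log v_2$ is optimal. If
$Q=v_2e^{2w}$ with $w\in W^{2,p}$, then every policy $c$ satisfies
\begin{equation}\label{square2}
\frac{\cL^cQ+|c|^2Q}{2Q}
=\cL^{c-2c^*}w+|\sigma^\top\nabla w|^2+\tfrac12|c-c^*|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi>0$ solve $\cL\Psi=0$ with $\Psi=g$ on $\partial D$, and put
$c^*=-\sigma^\top\nabla\log\Psi$. For $Q=\Psi^2e^{2w}$, the chain rule \eqref{chain}
turns the left side of \eqref{square2} into
\[
\cL^c(w+\log\Psi)+|\sigma^\top\nabla w-c^*|^2+\tfrac12|c|^2 .
\]
As $\cL^c\log\Psi=-\frac12|c^*|^2-c\cdot c^*$, this equals the right side.

It remains to show that $v_2=\Psi^2$. By the case $w=0$ and It\^o's formula,
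$Z_t=\Psi^2(X_t)\exp(\int_0^t|u_s|^2ds)$ is a local submartingale up to $\tau$. If
$J_2(x,u)<\infty$, then $\sup_{t\le\tau}Z_t$ is integrable, because
$\min_{\partial D}g>0$. Hence $J_2(x,u)=\E^xZ_\tau\ge\Psi^2(x)$. For the feedback $c^*$,
the process $Z$ is a nonnegative local martingale, and Fatou's lemma gives the reverse
inequality.
\end{proof}

\section{Policy iteration}\label{sec:pi}

Assumptions~\ref{ass} are in force throughout. We study the exact iterations of
\cite[Algorithms~1 and~2]{HJSSW}, continued indefinitely, and write
$\cL^k=\cL^{c_k}$.

\subsection{Moment generating function}\label{sec:pi1}

\paragraph{Policy iteration algorithm}
Given a policy $c_1$, repeat the following steps for $k=1,2,\ldots$
\begin{enumerate}
\item \emph{Evaluation.} Solve $\cL^kJ^k+\ell(\cdot,c_k)=0$ in $D$ with $J^k=g$ on
$\partial D$.
\item \emph{Improvement.} Set $c_{k+1}=-\lambda\sigma^\top\nabla J^k$, the pointwise
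minimizer of $c\mapsto\cL^cJ^k+\ell(\cdot,c)$.
\end{enumerate}
If $c_k$ is bounded, then (L1) gives $J^k\in W^{2,p}\subset C^1(\overline D)$, so
$c_{k+1}$ is bounded too. Thus every step is well defined.

\paragraph{Convergence analysis}
With $c^*$ from Lemma~\ref{lem:v1}, set
\[
w_k=\lambda(J^k-v_1),\qquad m_k=\|w_k\|_\infty,\qquad
q_k=\sigma^\top\nabla w_k=c^*-c_{k+1}.
\]
All $w_k$ vanish on $\partial D$. Subtracting \eqref{square} from the evaluation
equation gives $\cL^kw_k=-\frac12|c_k-c^*|^2$, so $w_k\ge0$ by (L2). The improvement
step gives $\cL^{k+1}J^k+\ell(\cdot,c_{k+1})\le\cL^kJ^k+\ell(\cdot,c_k)=0$, and we
subtract \eqref{square} with $c=c_{k+1}$ from this as well. The two results read
\begin{equation}\label{errors}
\cL^{k+1}w_{k+1}=-\tfrac12|q_k|^2,\qquad \cL^{k+1}w_k\le-\tfrac12|q_k|^2 .
\end{equation}
The source term in \eqref{errors} is the same square that appears in the chain rule for
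a function of $w_k$. The next lemma exploits this.

\begin{lemma}[Barrier for the error]\label{lem:barrier}
For all $k\ge1$ we have $0\le w_{k+1}\le w_k$ and
\begin{equation}\label{recursion}
m_{k+1}\le m_k-1+e^{-m_k}\le\tfrac12m_k^2 .
\end{equation}
Moreover, $m_k\to0$.
\end{lemma}

\begin{proof}
Let $\varphi(t)=t-e^{-m_k}(e^t-1)$. Then $\varphi(0)=0$ and $\varphi'-\varphi''=1$. On
$[0,m_k]$, which contains the range of $w_k$, we have $\varphi'\ge0$. By \eqref{chain}
and \eqref{errors},
\[
\cL^{k+1}\varphi(w_k)\le-\tfrac12(\varphi'-\varphi'')(w_k)\,|q_k|^2
=-\tfrac12|q_k|^2=\cL^{k+1}w_{k+1}.
\]
Both $\varphi(w_k)$ and $w_{k+1}$ vanish on $\partial D$, so (L2) gives
$w_{k+1}\le\varphi(w_k)$. Now $\varphi(w_k)\le w_k$ and
$\varphi(w_k)\le\varphi(m_k)=m_k-1+e^{-m_k}$, which is at most $\frac12m_k^2$ by Taylor's
formula. Finally, the limit $m\ge0$ of the nonincreasing sequence $(m_k)$ satisfies
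$m\le m-1+e^{-m}$, so $m=0$.
\end{proof}

We state the second step for a general sequence, so that it applies to both algorithms.

\begin{lemma}[From values to gradients]\label{lem:gradient}
Let $w_k\in W^{2,p}$ vanish on $\partial D$, and let $m_k=\|w_k\|_\infty\to0$. Suppose
that one fixed policy $c$ satisfies
\begin{equation}\label{growth}
|\cL^cw_{k+1}|\le2|\sigma^\top\nabla w_k|^2+2|\sigma^\top\nabla w_{k+1}|^2,\qquad k\ge1 .
\end{equation}
Then $w_k\to0$ in $W^{2,p}$, hence in $C^1(\overline D)$. Moreover,
$\|w_{k+1}\|_{2,p}\le C\|w_k\|_{2,p}^2$ for some constant $C$ and all large $k$.
\end{lemma}

\begin{proof}
Let $w\in W^{2,p}$ vanish on $\partial D$, and put $I=\int_D|\nabla w|^{2p}<\infty$. The
field $w|\nabla w|^{2p-2}\nabla w$ lies in $W^{1,p}$ and vanishes on $\partial D$, so its
divergence has integral zero. With H\"older's inequality, this gives
\[
I\le(2p+d)\|w\|_\infty\int_D|\nabla w|^{2p-2}|\nabla^2w|
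\le(2p+d)\|w\|_\infty\,I^{1-1/p}\,\|\nabla^2w\|_p .
\]
That is, $\big\||\nabla w|^2\big\|_p\le(2p+d)\|w\|_\infty\|\nabla^2w\|_p$. Together with
(L3) and \eqref{growth}, we obtain
\[
\|w_{k+1}\|_{2,p}\le Km_k\|w_k\|_{2,p}+Km_{k+1}\|w_{k+1}\|_{2,p},
\]
where $K$ does not depend on $k$. For large $k$ both $Km_k$ and $Km_{k+1}$ are at most
$\frac14$. The last term can then be absorbed, and
\[
\|w_{k+1}\|_{2,p}\le2Km_k\|w_k\|_{2,p}\le\tfrac12\|w_k\|_{2,p}.
\]
This proves convergence. The quadratic bound follows because $m_k$ is at most a
constant times $\|w_k\|_{2,p}$.
\end{proof}

\begin{theorem}[Convergence of policy iteration]\label{thm:main}
Under Assumptions~\ref{ass}, for every $\lambda>0$ and every bounded measurable $c_1$,
\[
J^k\searrow v_1,\qquad\nabla J^k\to\nabla v_1,\qquad
c_k\to c^*=-\lambda\sigma^\top\nabla v_1
\]
uniformly on $\overline D$. The error $m_k=\lambda\|J^k-v_1\|_\infty$ satisfies
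\eqref{recursion} for all $k\ge1$, and
$\|J^{k+1}-v_1\|_{2,p}\le C\|J^k-v_1\|_{2,p}^2$ for some $C$ and all large $k$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:barrier} gives $J^k\searrow v_1$ uniformly, as well as
\eqref{recursion}. Since $c^*=c_{k+1}+q_k$, the first equation in \eqref{errors} reads
\[
\cL^{c^*}w_{k+1}=q_k\cdot q_{k+1}-\tfrac12|q_k|^2 .
\]
Hence \eqref{growth} holds with $c=c^*$. Lemma~\ref{lem:gradient} gives $w_k\to0$ in
$C^1(\overline D)$ and the quadratic bound. In particular, $c_{k+1}=c^*-q_k\to c^*$
uniformly.
\end{proof}

\begin{remark}\label{rem:initial}
Theorem~\ref{thm:main} contains \cite[Thm.~4.3]{HJSSW}. The initial policy is only
called admissible there, but $\nabla J^k$ is taken to be bounded for every $k$; see the
proof of \cite[Lemma~4.2]{HJSSW}. Then $c_2$ is bounded, and our theorem applies from
that index on. No greater generality is possible: $c^*$ is bounded, so the conclusion
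that $c_k\to c^*$ uniformly already forces some $c_k$ to be bounded.
\end{remark}

\subsection{Second moment minimization}\label{sec:pi2}

\paragraph{Policy iteration algorithm}
Given a policy $c_1$, repeat the following steps for $k=1,2,\ldots$
\begin{enumerate}
\item \emph{Evaluation.} Solve $\cL^kQ^k+|c_k|^2Q^k=0$ in $D$ with $Q^k=g^2$ on
$\partial D$.
\item \emph{Improvement.} Set $c_{k+1}=-\frac12\sigma^\top\nabla\log Q^k$, the pointwise
minimizer of $c\mapsto\cL^cQ^k+|c|^2Q^k$.
\end{enumerate}
Solutions are sought in $W^{2,p}_{\rm loc}(D)\cap C(\overline D)$, which includes the
classical ones. For bounded $c_k$ they lie in $W^{2,p}$, by (L1) and (L2) with
$h=-|c_k|^2Q^k$. The zero-order term has the wrong sign for (L1), so solvability is not
automatic. We require it in the first step only:
\begin{equation}\label{start}
\text{the first evaluation has a solution $Q^1$ with $Q^1>0$ on $\overline D$.}
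\end{equation}
This condition implies $g>0$ on $\partial D$. Conversely, if $g>0$ on $\partial D$, it
holds for $c_1=0$ by (L1) and (L2).

\paragraph{Convergence analysis}
Let $c^*$ now be the policy from Lemma~\ref{lem:v2}.

\begin{lemma}[Barrier for the error]\label{lem:barrier2}
Under \eqref{start}, each later evaluation has a unique solution, which is positive on
$\overline D$. The errors $w_k=\frac12\log(Q^k/v_2)$ satisfy
$0\le w_{k+1}\le\frac12w_k$ for all $k\ge1$.
\end{lemma}

\begin{proof}
Suppose that $c_k$ is bounded and that $Q^k\in W^{2,p}$ is positive on $\overline D$.
Then $c_{k+1}$ is bounded, and completing the square gives
\begin{equation}\label{improve2}
\cL^{k+1}Q^k+|c_{k+1}|^2Q^k=-|c_{k+1}-c_k|^2Q^k\le0 .
\end{equation}
Write $Q^{k+1}=Q^kR$. By the product rule, \eqref{improve2} and
$\sigma^\top\nabla Q^k=-2c_{k+1}Q^k$, the next evaluation is equivalent to
\[
\cL^{-c_{k+1}}R-|c_{k+1}-c_k|^2R=0\ \text{ in }D,\qquad R=1\ \text{ on }\partial D .
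\]
By (L1) and (L2), this problem has a unique solution, and it is positive on
$\overline D$. The first claim follows by induction.

All $w_k$ vanish on $\partial D$. Identity \eqref{square2} gives
$\cL^{c_k-2c^*}w_k\le0$, so $w_k\ge0$. As before,
$q_k:=\sigma^\top\nabla w_k=c^*-c_{k+1}$. Let $\cA=\cL^{c_{k+1}-2c^*}$. Apply
\eqref{square2} with $c=c_{k+1}$, first to $Q^{k+1}$ and then, using \eqref{improve2},
to $Q^k$. This yields
\begin{equation}\label{errors2}
\cA w_{k+1}=-|q_{k+1}|^2-\tfrac12|q_k|^2,\qquad\cA w_k\le-\tfrac32|q_k|^2 .
\end{equation}
Therefore $z=w_{k+1}-\frac12w_k$ satisfies
\[
\cA z\ge\tfrac14|q_k|^2-|q_{k+1}|^2
=-\big(q_{k+1}+\tfrac12q_k\big)\cdot\sigma^\top\nabla z .
\]
In other words, $\cL^cz\ge0$ for the policy $c=c_{k+1}-2c^*+q_{k+1}+\frac12q_k$, and
(L2) gives $z\le0$.
\end{proof}

\begin{theorem}[Convergence of policy iteration]\label{thm:second}
Under Assumptions~\ref{ass}, let $c_1$ be bounded and measurable, and suppose that
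\eqref{start} holds. Then $v_2\le Q^{k+1}\le\sqrt{v_2Q^k}$ for all $k\ge1$, and
\[
Q^k\searrow v_2,\qquad\nabla Q^k\to\nabla v_2,\qquad
c_k\to c^*=-\tfrac12\sigma^\top\nabla\log v_2
\]
uniformly on $\overline D$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:barrier2} gives the two inequalities, monotonicity, and
$\|w_k\|_\infty\to0$. Since $c_{k+1}-2c^*=-c^*-q_k$, the first equation in
\eqref{errors2} reads
\[
\cL^{-c^*}w_{k+1}=q_k\cdot q_{k+1}-|q_{k+1}|^2-\tfrac12|q_k|^2 .
\]
Hence \eqref{growth} holds with $c=-c^*$, and $w_k\to0$ in $C^1(\overline D)$ by
Lemma~\ref{lem:gradient}. The claims follow from $Q^k=v_2e^{2w_k}$ and
$c_{k+1}=c^*-q_k$.
\end{proof}

\begin{remark}
The hypotheses of \cite[Thm.~4.5]{HJSSW} imply ours. There, all evaluations are assumed
to have classical solutions, and $\|c_k\|_\infty\le\delta$ for all $k$ and a small
$\delta$. The bound on $c_2$ and ellipticity make $\nabla\log Q^1$ bounded. As $D$ is
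bounded with smooth boundary, $\log Q^1$ is then bounded, which gives \eqref{start}.
\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Number of iterations}
The map $m\mapsto m-1+e^{-m}$ in \eqref{recursion} is Newton's method for the scalar
equation $e^m=1$. While $m_k\ge1$, each step lowers the error by at least $1-e^{-1}$.
Once $m_k\le1$, we have $m_{k+j}\le2^{1-2^j}$ for all $j\ge0$. The dimension, the domain
and the coefficients enter these bounds only through $m_1$. The constant in the
$W^{2,p}$ estimate, in contrast, does depend on the data.

\paragraph{Committor problem}
Suppose that $\partial D$ consists of two disjoint closed parts $\partial A$ and
$\partial B$, as for the spherical shell in \cite[Sec.~5.1]{HJSSW}. For every
$\epsilon>0$, the regularized datum $\mathbf 1_{\partial B}+\epsilon$ and its logarithm
are restrictions of smooth functions. Theorem~\ref{thm:main} thus applies, after a
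constant is added to $g$. Theorem~\ref{thm:second} also applies for every $\epsilon>0$
if one starts from $c_1=0$. The divergence for small $\epsilon$ reported in
\cite[Sec.~5.2]{HJSSW} therefore does not occur for the exact iteration with this
initial policy. Those computations involve a random initial policy, time
discretization, sampling and a finite basis, and we make no claim about them.

\section{Conclusions}\label{sec:fin}

For a uniformly elliptic diffusion on a bounded smooth domain, convergence of exact
policy iteration follows from one comparison argument and one interpolation inequality.
This holds for every bounded initial policy in the logarithmic formulation, and under
the additional condition \eqref{start} in the second moment formulation. Bounds on the
policies along the iteration come out of the proof and need not be established first.
Degenerate noise, unregularized committors and inexact evaluation are not covered, just
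as in the convergence theorems of \cite{HJSSW}.

\end{document}
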